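# The Number of Trainings Needed to Identify Negative Transfers in Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate models are used to predict which subsets of $k$ source tasks will help a target task. They are fitted to the losses of models trained on subsets drawn in advance, and roughly $k$ trainings suffice to estimate the best linear fit. We ask how many trainings it takes to predict the losses themselves, or just to decide whether any subset helps. We answer this question for least squares with shared parameters, where the loss is a normalized quadratic function of the subset. For prediction error $\epsilon$, the cost with independently sampled subsets is $\Theta(k^{3/2}/\epsilon)$. Independent sampling is not the best way to precompute: the optimal cost is $\Theta((k/\epsilon)^{4/3})$, attained by nested random groups of tasks. With adaptively chosen subsets, the cost falls to $k/\epsilon^2$, up to a factor of $\log\log k$. The first two lower bounds hold even for deciding whether some subset gives a positive transfer. Thus, no surrogate model can make this decision from linearly many precomputed losses.

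## 1 Introduction

Multitask learning (MTL) trains one model on a target task together with several source tasks. The added tasks can raise the target's loss, an outcome known as negative transfer. The effect of one source task depends on which others are present, because their biases may add up or cancel. With $k$ source tasks, there are $2^k$ subsets to consider, and testing a subset costs one training run.

One response is to measure affinities between pairs of tasks and combine them (Standley et al., 2020; Fifty et al., 2021). Li, Nguyen, and Zhang (2023) instead precompute the target loss $f(S)$ on independent random subsets $S$ and fit a linear surrogate model. Their analysis concerns convergence to the best linear approximation of $f$, for which they use a nearly linear number of subsets. That approximation cannot represent cancellation between tasks. They set quadratic surrogates aside because of their $O(k^2)$ sample complexity, and they ask whether adaptive sampling could make richer surrogates affordable.

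This paper starts from a more basic question. *Do linearly many precomputed losses contain enough information to identify negative transfers? If not, how many are needed, and on which subsets?* We study the question for pooled least squares, the learner in the analysis of Li et al. (2023). We place no restriction on the surrogate or on the feature dimension. Table 1 gives the answer.

| Choice of subsets | Necessary | Sufficient |
|---|---|---|
| Sampled independently | $k^{3/2}/\epsilon$ | $k^{3/2}/\epsilon$ |
| Chosen in advance | $(k/\epsilon)^{4/3}$ | $(k/\epsilon)^{4/3}$ |
| Chosen in advance, of size at most $\alpha$ | $(k/\epsilon)^{4/3}+k^2/\alpha^2$ | $(k/\epsilon)^{4/3}+k^2/\alpha^2$ |
| Chosen adaptively | $k/\epsilon^2$ | $(k/\epsilon^2)\log\log k$ |

*Table 1: Number of trainings for predicting the loss of every subset with expected error $\epsilon\ge k^{-1/2}$, up to absolute constants.*

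*The first part of our work* constructs the surrogates. Predicting $f$ reduces to estimating the entries of a correlation matrix. The best nonadaptive bound that we can extract from existing methods is $O(k^{3/2}/\epsilon)$, by low-rank recovery followed by a correction of the residual. We lower the exponent to $4/3$ by merging tasks into groups of doubling size, with a separate low-rank approximation at each size. In the adaptive case, we use trainings to run a Gibbs sampler whose fluctuations reveal the matrix.

*The second part of our work* proves lower bounds. We hide the interaction of two tasks behind a weighted Wishart matrix. The difficulty is that the measurements are arbitrary, while the noise is nearly low-rank and far from Gaussian. We handle this with a coupling, together with a matrix analogue of orienting a graph so that all out-degrees are small.

**Summary of Contributions.** First, we determine the optimal number of precomputed trainings up to constants, jointly in the number of tasks, the accuracy, and the subset size. Second, we prove that independent sampling loses a polynomial factor, whichever surrogate is fitted. Third, we show that adaptive sampling fits the full quadratic surrogate with a nearly linear number of trainings. This answers the question of Li et al. (2023) on adaptivity in our setting.

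**Organization.** Section 2 defines the setting and presents the algorithms. Section 3 presents the lower bounds. Section 4 reviews related work, and Section 5 concludes. All theorems and lemmas are proved in Appendix A.

## 2 Predicting Multitask Learning Performances Using Few Trainings

We first define the setting and reduce it to a matrix estimation problem. We then describe three procedures and bound their costs.

### 2.1 Preliminaries

**Problem Setup.** Task $0$ is the target, and $[k]=\{1,\dots,k\}$ indexes the source tasks. The tasks assign label vectors $Y_0,\dots,Y_k$ to a common feature matrix $X$ of full column rank. Shared inputs of this kind arise in weak supervision. Training on $S\subseteq[k]$ means minimizing $\sum_{i\in S\cup\{0\}}\|X\beta-Y_i\|^2$. The minimizer is the average of the single-task solutions $\hat\beta_i$.

Let $(\tilde X,\tilde Y)$ be a validation set of size $m$ for the target, and let $r_i=m^{-1/2}(\tilde X\hat\beta_i-\tilde Y)$. The validation loss is

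$$f(S)=\Big\|\frac1{|S|+1}\sum_{i\in S\cup\{0\}}r_i\Big\|^2. \tag{1}$$

We normalize so that $\|r_i\|\le1$ for all $i$. An *instance* is described by the Gram matrix $G_{ij}=\langle r_i,r_j\rangle$. Every positive semidefinite matrix with diagonal at most one occurs: take $X=I$, $\tilde X=\sqrt m\,I$, $\tilde Y=0$, and $Y_i=r_i$. Equation (1) is also the large-sample excess risk in the Gaussian model of Li et al. (2023), with $r_i$ the difference between the parameters of task $i$ and those of the target.

**Ways of Choosing Subsets.** One *training* submits a subset $S$ and returns the exact value $f(S)$. A procedure may be randomized, and it has no other access to the instance. We consider three classes.

- An *adaptive* procedure may choose each subset after seeing the earlier values.
- A *precomputed* procedure chooses all its subsets before seeing any value.
- An *independent* procedure draws its subsets i.i.d. from a distribution that is invariant under relabeling the source tasks. It may also use up to $3k$ subsets fixed in advance.

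The last class includes uniform sampling at any fixed subset size, as well as Bernoulli sampling. A procedure outputs a surrogate $g$. It is *$\epsilon$-accurate* if $\mathbb E|g(S)-f(S)|\le\epsilon$ for every instance and every $S\subseteq[k]$.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$. Matrices carry the Frobenius inner product. Throughout,

$$k^{-1/2}\le\epsilon\le\epsilon_0,\qquad 2\le\alpha\le k,$$

where $\epsilon_0$ is a small absolute constant. In particular, $k$ is large. At $\epsilon=k^{-1/2}$, all our lower bounds reach order $k^2$, which is enough to recover $f$ exactly.

### 2.2 Constructing the Quadratic Surrogate Model

Let $K$ be the source block of $G$ with its diagonal entries raised to one. Then $K$ is a correlation matrix, so $K_{ij}=\langle v_i,v_j\rangle$ for some unit vectors $v_1,\dots,v_k$. Writing $q(S)=(|S|+1)^2f(S)$, we have

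$$q(S)=q(\emptyset)+\sum_{i\in S}\big(q(\{i\})-q(\emptyset)\big)+\sum_{i,j\in S:\,i\ne j}K_{ij}. \tag{2}$$

Each of our procedures trains on $\emptyset$ and on all singletons. It then computes estimates $\hat K_{ij}$ and substitutes them into equation (2). The resulting surrogate satisfies

$$|g(S)-f(S)|\le\frac1{(|S|+1)^2}\sum_{i,j\in S:\,i\ne j}|\hat K_{ij}-K_{ij}|. \tag{3}$$

By equation (2), one further training gives $Q(S)=\mathbf 1_S^\top K\mathbf 1_S$. For disjoint $A$ and $B$, we have $2\cdot\mathbf 1_A^\top K\mathbf 1_B=Q(A\cup B)-Q(A)-Q(B)$. Now let $x,y\in\{-1,0,1\}^k$ be equal or disjointly supported. Splitting their supports by sign, we obtain $x^\top Ky$ from at most eight trainings, all on subsets of the union of the supports. We call this a *signed query*.

**Independent Subsets.** Train on $[k]$ and on its $k$ subsets of size $k-1$. This gives the vector $K\mathbf 1$, since $Q([k])-Q([k]\setminus\{i\})=2(K\mathbf 1)_i-1$. Next, train on $2n$ uniformly random subsets $S_a$. For $x_a=2\cdot\mathbf 1_{S_a}-\mathbf 1$, we learn

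$$x_a^\top Kx_a=4Q(S_a)-4\cdot\mathbf 1_{S_a}^\top K\mathbf 1+Q([k]).$$

Let $\tilde K$ be the correlation matrix of least Frobenius norm that reproduces the first $n$ of these values. Use the remaining values to correct it:

$$\hat K_{ij}=\tilde K_{ij}+\frac1{2n}\sum_{a=n+1}^{2n}x_{a,i}\,x_{a,j}\;x_a^\top(K-\tilde K)x_a. \tag{4}$$

**Nested Groups.** Give the tasks independent random signs $\sigma_i$. For a group $A\subseteq[k]$, set $u_A=\sum_{i\in A}\sigma_iv_i$. For two groups in the same partition, $\langle u_A,u_B\rangle$ is a signed query. Let $2^L$ be the largest power of two not exceeding $\min\{\alpha/2,(k\epsilon^2)^{1/3}\}$, and let

$$p_\ell=\big\lceil \epsilon^{-2}\,4^\ell\,2^{(L-\ell)/2}\big\rceil\qquad(0\le\ell<L).$$

We may assume that $k$ is a power of two by appending an identity block to $K$.

> **Algorithm 1: Precomputed Trainings on Nested Groups**
>
> 1. Let $\mathcal P_0$ be the partition of $[k]$ into singletons. For $\ell<L$, form $\mathcal P_{\ell+1}$ by merging the groups of $\mathcal P_\ell$ along a uniformly random perfect matching. Write $A'$ for the partner of $A$.
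> 2. Query $\langle u_A,u_B\rangle$ for all $A,B\in\mathcal P_L$.
> 3. For each $\ell<L$, draw $t_\ell$ uniformly from $\{0,\dots,p_\ell-1\}$. Draw $t_\ell$ *landmark* groups independently and uniformly from $\mathcal P_\ell$. Query every landmark against every group of $\mathcal P_\ell$. Let $\Pi_\ell$ be the projection onto the span of the landmarks' vectors.
> 4. For $i\ne j$, let $A_\ell,B_\ell\in\mathcal P_\ell$ contain $i,j$, respectively. If $A_L=B_L$, output $\hat K_{ij}=0$. Otherwise, let $\mathcal E_\ell=\{(A_\ell,B'_\ell),(A'_\ell,B_\ell),(A'_\ell,B'_\ell)\}$ and output
> $$\hat K_{ij}=\sigma_i\sigma_j\Big(\langle u_{A_L},u_{B_L}\rangle-\sum_{\ell<L}\sum_{(C,D)\in\mathcal E_\ell}\langle u_C,\Pi_\ell u_D\rangle\Big).$$

Step 4 uses only queried values. Indeed, $\langle u_C,\Pi_\ell u_D\rangle=m_C^\top M^+m_D$, where $M$ is the Gram matrix of the landmarks and $m_C$ lists their inner products with $u_C$.

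**Adaptive Subsets.** Let $H=(I+K)/2$. If a random vector $x$ has covariance $H^{-1}$, then $Hx$ has covariance $H$. A Gibbs sampler for such an $x$ needs only one coordinate of $Hx$ per step. We keep its state integral, so that this coordinate costs few signed queries.

For a real number $\mu$ with fractional part $\theta$, let $\operatorname{Rd}(\mu)=\lfloor\mu\rfloor+\chi+\chi'$. Here $\chi$ is Bernoulli with mean $\theta$. Independently, $\chi'$ is zero with probability $\theta(1-\theta)$ and is a uniform sign otherwise. Then $\operatorname{Rd}(\mu)$ is an integer within distance two of $\mu$, with mean $\mu$ and variance exactly one.

> **Algorithm 2: Adaptive Trainings by Gibbs Sampling**
>
> 1. Set $x_0=0\in\mathbb Z^k$ and $T=\lceil\epsilon^{-2}\rceil$.
> 2. For $t=1,\dots,Tk$, draw $i_t\in[k]$ uniformly. Obtain $x_t$ from $x_{t-1}$ by replacing coordinate $i_t$ with $\operatorname{Rd}\big(-\sum_{j\ne i_t}H_{i_tj}\,x_{t-1,j}\big)$. If $\|x_t\|_\infty>12\sqrt{\ln k}$, abort and output $\hat K=0$.
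> 3. Compute $y_a=Hx_{ak}$ for $a=1,\dots,T$. Output $\hat K_{ij}=\frac2T\sum_{a=1}^Ty_{a,i}\,y_{a,j}$ for $i\neq j$.

### 2.3 Sample Complexity for Estimating the Quadratic Model

**Theorem 2.1.** *There are $\epsilon$-accurate procedures of the following kinds:*

1. *an independent procedure with $O(k^{3/2}/\epsilon)$ trainings;*
2. *a precomputed procedure with $O\big((k/\epsilon)^{4/3}+k^2/\alpha^2\big)$ trainings, each on at most $\alpha$ source tasks;*
3. *an adaptive procedure with $O(k\epsilon^{-2}\log\log k)$ trainings.*

*In each case, $O(\log k)$ times as many trainings give $\max_{S\subseteq[k]}|g(S)-f(S)|\le\epsilon/2$ with probability at least $0.99$.*

The last guarantee covers all $2^k$ subsets at once. It identifies the sign of every transfer of magnitude at least $\epsilon$. It also implies that a minimizer of $g$ has loss within $\epsilon$ of the best subset. Part 2 reaches its lowest cost with subsets of size $O((k\epsilon^2)^{1/3})$.

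**Proof Overview.** In part 1, the matrix $K-\tilde K$ has nuclear norm at most $2k$ and is annihilated by $n$ random measurements. This forces its Frobenius norm to be $O(k^{3/2}/\sqrt n)$. The correction in equation (4) gains another factor of $\sqrt n$ for each entry.

In part 2, the output would equal $K_{ij}$ if every $\Pi_\ell$ were the identity. Each error term involves a randomly chosen partner group, so we can use the following form of the pinning argument (Montanari, 2008; Barak et al., 2011).

**Lemma 2.2.** *Let $x,u_1,\dots,u_N$ be vectors, and let $\bar u^2=\frac1N\sum_c\|u_c\|^2$. Draw $t$ uniformly from $\{0,\dots,p-1\}$. Let $\Pi$ project onto the span of $t$ independent uniform draws from $u_1,\dots,u_N$. Then*

$$\mathbb E\,\frac1N\sum_{c=1}^N\big|\langle x,(I-\Pi)u_c\rangle\big|\le\frac{\|x\|\,\bar u}{\sqrt p}.$$

Level $\ell$ therefore contributes error $O(2^\ell/\sqrt{p_\ell})$. Small groups are numerous but need few landmarks, while large groups need many landmarks but are few. The total cost is $O(k2^L/\epsilon^2+k^2/4^L)$, and balancing these terms gives the exponent $4/3$.

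In part 3, the bound $H\succeq I/2$ makes the second moments of the sampler relax in $O(k)$ steps, however large $\|H\|_2$ is. Rounding adds no error, because it supplies exactly the variance that a Gibbs step requires. See Appendices A.1 and A.2.

## 3 Lower Bounds for Subset Selection

We now show that the costs in Theorem 2.1 cannot be lowered, apart from the $\log\log k$ factor. For precomputed and independent procedures, this holds even for a yes-or-no question.

### 3.1 Deciding Whether Any Subset Helps

Call an instance *$\epsilon$-positive* if some $S$ has $f(S)\le f(\emptyset)-\epsilon$. Call it *$\epsilon$-negative* if every nonempty $S$ has $f(S)\ge f(\emptyset)+\epsilon$. A procedure *detects transfer* if it reports the correct case with probability at least $2/3$ on every instance of either kind.

**Theorem 3.1.** *Consider a procedure that uses at most $n$ trainings.*

1. *If it is independent, and is $\epsilon$-accurate or detects transfer, then $n\gtrsim k^{3/2}/\epsilon$.*
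2. *If it is precomputed with subsets of size at most $\alpha$, and is $\epsilon$-accurate or detects transfer, then $n\gtrsim(k/\epsilon)^{4/3}+k^2/\alpha^2$.*
3. *If it is adaptive and $\epsilon$-accurate, then $n\gtrsim k/\epsilon^2$.*

These bounds also hold for any class of multitask problems that contains the instances in equation (1).

### 3.2 Analysis of the Lower Bounds

**Proof Overview.** Part 3 follows from a Gaussian conditioning argument, so we focus on parts 1 and 2. In the hard instance, all source tasks except two, $i$ and $j$, share a large bias. The only subset that can help is $\{i,j\}$, and it helps when the errors of these two tasks partly cancel. The pair is easy to recognize once the losses are known. A precomputed procedure, however, has chosen all its subsets by then.

It remains to hide $G_{ij}$ from the subsets that happen to contain both tasks. For $s\ge1$, let

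$$W=(1-\rho)\sum_{t\ge0}\rho^t\gamma_t\gamma_t^\top,\qquad \rho=1-\frac1{16s}, \tag{5}$$

where the $\gamma_t$ are independent standard Gaussian vectors in $\mathbb R^k$. This matrix is positive semidefinite and has mean $I$. The trainings observe it only through its projection onto the span of the matrices $\mathbf 1_S\mathbf 1_S^\top$. The following parameter of that span determines how large $s$ must be.

**Definition 3.2.** A subspace $\mathcal L$ of symmetric $k\times k$ matrices has *load at most $\lambda$* if there are an orthonormal basis $U_1,\dots,U_n$ of $\mathcal L$ and square matrices $C_1,\dots,C_n$ such that

$$\frac{C_a+C_a^\top}2=U_a,\qquad\|C_a\|_F^2\le2,\qquad\sum_aC_aC_a^\top\preceq\lambda I.$$

Bounds on the load add under orthogonal direct sums.

**Example (Measuring single entries).** Write $E_{ij}=e_ie_j^\top+e_je_i^\top$, and let $\mathcal L$ be spanned by the $E_{ij}$ over the edges of a graph. Orient each edge, and take $C=\sqrt2\,e_ie_j^\top$ for an edge from $i$ to $j$. Then $\sum CC^\top$ is twice the diagonal matrix of out-degrees. A graph with $n$ edges has an orientation with out-degrees $O(\sqrt n)$ (Chiba and Nishizeki, 1985).

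The same bound holds for arbitrary subspaces. For independently sampled subsets, the load is smaller.

**Lemma 3.3.** *(a) Every $n$-dimensional subspace of symmetric matrices has load at most $4\sqrt n$.*

*(b) Consider an independent procedure with at most $n$ trainings. With probability at least $0.99$, its matrices $\mathbf 1_S\mathbf 1_S^\top$ lie in a subspace of dimension at most $n+5k$ and load $O(n/k+\sqrt k)$.*

Next, we turn a bound on the load into a convenient basis.

**Lemma 3.4.** *Suppose $\mathcal L$ has dimension $n$ and load at most $s/2$. Then it has a basis $A_1,\dots,A_n$ such that, with $N=I+\frac1s\sum_aA_a^2$,*

$$\operatorname{tr}(A_aN^{-1}A_b)=\mathbf 1\{a=b\},\qquad\sum_a\|A_a\|_F^2\le4n.$$

In this basis, a small change to each $\gamma_t$ removes, on average, a fraction of order $1/s$ of a prescribed shift in the measurements. The remaining shift decays faster than the weights $\rho^t$, so all of it is eventually absorbed. This gives our main estimate.

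**Lemma 3.5.** *Suppose $\mathcal L$ has dimension $n$ and load at most $s/2$, where $s\ge1$. Let $\Pi_{\mathcal L}$ be the orthogonal projection onto $\mathcal L$. For every $\tau>0$,*

$$\binom k2^{-1}\sum_{i<j}d_{\mathrm{TV}}\Big(\Pi_{\mathcal L}(W+\tau E_{ij}),\ \Pi_{\mathcal L}(W-\tau E_{ij})\Big)\le\frac{64\,\tau\sqrt{sn}}k.$$

Thus, detecting an interaction of size $\epsilon$ requires $sn\gtrsim k^2/\epsilon^2$. Taking $s$ of order $\sqrt n$ gives the exponent $4/3$. Taking $s$ of order $n/k$ gives the exponent $3/2$. See Appendices A.3–A.6.

**Remark 3.6.** The proof of the bound $(k/\epsilon)^{4/3}$ uses only that each observation is linear in $G$. It therefore also covers procedures that train on arbitrary weighted mixtures of tasks, with the weights chosen in advance.

## 4 Related Work

**Surrogate Models and Task Affinities.** The closest work is Li et al. (2023), which adapts the datamodels of Ilyas et al. (2022) to task subsets. Saunshi et al. (2023) study the quality of linear fits by harmonic analysis. Zhang et al. (2026) relate linear surrogates to influence functions and fit kernel surrogates to independently sampled subsets. Ayman et al. (2026) predict task affinities with an ensemble. We are not aware of minimax bounds in this literature for the problem studied here. Theorem 3.1 applies to any of these surrogates when its only inputs are subset losses.

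**Learning Matrices from Linear Measurements.** Signed queries are a special case of vector-matrix-vector queries (Rashtchian et al., 2020). Needell et al. (2022) compare adaptive and nonadaptive queries for testing positive semidefiniteness. Amsel et al. (2025) study approximation by structured families in the Frobenius norm. Alon and Klartag (2017) show that $O(k\epsilon^{-2}\log k)$ bits describe a Gram matrix to entrywise error $\epsilon$. Our results show that nonadaptive linear measurements cannot approach this count for fixed $\epsilon$, while adaptive ones can.

Part 1 of Theorem 2.1 combines known tools: recovery from rank-one measurements (Chen et al., 2015; Kueng et al., 2017), the small-ball method (Mendelson, 2015), and debiasing on a second sample (Xia and Yuan, 2021). Part 3 of Theorem 3.1 follows the Gaussian approach of Heinrich (1992). To our knowledge, the exponent $4/3$, both nonadaptive lower bounds, and the nearly linear adaptive bound are new for entrywise recovery.

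**Sources of the Techniques.** Summing vectors in randomly signed groups appears in sketching (Charikar et al., 2002) and in correlation search (Valiant, 2015). Algorithm 1 combines this with Nyström approximation (Williams and Seeger, 2001) and a multilevel allocation of effort (Giles, 2008). Algorithm 2 uses the correspondence between Gaussian Gibbs sampling and coordinate relaxation (Goodman and Sokal, 1989), with the contraction rate of Leventhal and Lewis (2010). Lemma 3.4 is a change of basis in the spirit of Lewis (1978). The coupling in Lemma 3.5 draws on asymptotic coupling (Hairer, 2002) and on the golfing scheme of Gross (2011).

## 5 Conclusion

This paper determined how many trainings are needed to predict transfers in pooled least squares. At fixed accuracy, the exponent of $k$ is $3/2$ for independent subsets, $4/3$ for the best precomputed subsets, and $1$ for adaptive subsets.

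Our results are theoretical and concern procedures that observe only scalar losses. A procedure with access to the residual vectors could evaluate equation (1) directly. The upper bounds also use exact loss values and the quadratic form of equation (1). Several questions remain. How do the rates change when the losses are noisy? What is the adaptive rate when subset sizes are bounded? Can the factor $\log\log k$ be removed?

## A Complete Proofs

Besides textbook inequalities, which we name where they are used, we rely on three facts.

- **(F1)** A polynomial $h$ of degree at most two in independent uniform signs satisfies $\mathbb Eh^4\le81(\mathbb Eh^2)^2$ (O'Donnell, 2014, Chapter 9).
- **(F2)** For $n\ge k$ independent uniform vectors $x_a\in\{\pm1\}^k$, we have $\mathbb E\|\frac1n\sum_ax_ax_a^\top-I\|_2\lesssim\sqrt{k/n}$. A symmetric $b\times b$ matrix with zero diagonal and independent standard Gaussian entries above the diagonal has expected spectral norm $O(\sqrt b)$ (Vershynin, 2018, Chapter 4).
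- **(F3)** For $k\ge4$, the symmetric matrices with zero diagonal and zero row sums form an irreducible representation of the symmetric group, acting by relabeling. This is the Specht module of shape $(k-2,2)$, of dimension $k(k-3)/2$ (Sagan, 2001, Chapter 2).

### A.1 Proof of Lemma 2.2

Draw $c_1,\dots,c_p$ independently and uniformly from $[N]$. Let $\Pi^{(t)}$ project onto the span of $u_{c_1},\dots,u_{c_t}$, and let $d_t=\|\Pi^{(t+1)}x\|^2-\|\Pi^{(t)}x\|^2$. The difference $\Pi^{(t+1)}-\Pi^{(t)}$ projects onto the span of $(I-\Pi^{(t)})u_{c_{t+1}}$. Hence

$$\big|\langle x,(I-\Pi^{(t)})u_{c_{t+1}}\rangle\big|\le\sqrt{d_t}\,\|u_{c_{t+1}}\|.$$

Since $\sum_td_t\le\|x\|^2$, the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_{t=0}^{p-1}\big|\langle x,(I-\Pi^{(t)})u_{c_{t+1}}\rangle\big|\le\|x\|\sqrt p\,\bar u.$$

The index $c_{t+1}$ is uniform and independent of $\Pi^{(t)}$. Dividing by $p$ proves the lemma. ∎

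### A.2 Proof of Theorem 2.1

We show that each procedure has $\mathbb E|\hat K_{ij}-K_{ij}|\lesssim\epsilon$ for all $i\ne j$. By equation (3), it is then enough to divide $\epsilon$ by a constant. In parts 2 and 3, if this takes $\epsilon$ below $k^{-1/2}$, we train on all pairs instead, which is within the claimed cost.

**Part 1.** Let $n\ge k$ and $R=c\sqrt{n/k}$ for a small constant $c$. Let $\mathcal M$ be the set of symmetric matrices $M$ with zero diagonal, $\|M\|_F=1$, and $\|M\|_*\le R$. We claim that, with probability $1-e^{-\Omega(n)}$, no $M\in\mathcal M$ satisfies $x_a^\top Mx_a=0$ for all $a\le n$. We may assume that $\mathcal M$ is nonempty.

For $M\in\mathcal M$ and a uniform sign vector $x$, we have $\mathbb E(x^\top Mx)^2=2$. Let $\phi(u)=\min\{|u|,1\}$. By (F1) and the Paley–Zygmund inequality, $\mathbb E\phi(x^\top Mx)\ge c_0:=1/324$. Define

$$Z=\sup_{M\in\mathcal M}\Big(\mathbb E\phi(x^\top Mx)-\frac1n\sum_{a=1}^n\phi(x_a^\top Mx_a)\Big).$$

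Let $\varepsilon_a$ be independent uniform signs. Symmetrization, contraction, and $\operatorname{tr}M=0$ give the first inequality below. Desymmetrization and (F2) give the second:

$$\mathbb EZ\lesssim R\;\mathbb E\Big\|\frac1n\sum_a\varepsilon_a(x_ax_a^\top-I)\Big\|_2\lesssim R\sqrt{k/n}=c.$$

Choose $c$ so that $\mathbb EZ\le c_0/2$. By the bounded differences inequality, $Z<c_0$ with probability at least $1-e^{-c_0^2n/2}$. This proves the claim.

The matrix $\Delta=K-\tilde K$ has zero diagonal and nuclear norm at most $2k$. It is annihilated by the first $n$ measurements. On the event in the claim, it follows that $\|\Delta\|_F\le2k/R$. In all cases $\|\Delta\|_F\le2k$. Thus $\mathbb E\|\Delta\|_F\lesssim k^{3/2}/\sqrt n$.

Given $\tilde K$, the estimate (4) is unbiased and has variance at most $\|\Delta\|_F^2/(2n)$. Hence $\mathbb E|\hat K_{ij}-K_{ij}|\lesssim k^{3/2}/n$. Take $n=\lceil k^{3/2}/\epsilon\rceil$.

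**Part 2.** Write $k_\ell=k/2^\ell$, so that $k_\ell\ge k^{2/3}\ge8$ for $\ell\le L$. Every query involves at most $2^{L+1}\le\alpha$ tasks. The number of signed queries is at most

$$k_L^2+\sum_{\ell<L}k_\ell p_\ell\lesssim\frac{k^2}{4^L}+\frac{k2^L}{\epsilon^2}\sum_{\ell<L}2^{-(L-\ell)/2}\lesssim\frac{k^2}{\alpha^2}+\Big(\frac k\epsilon\Big)^{4/3}.$$

Fix $i\ne j$. The event $A_L=B_L$ has probability $(2^L-1)/(k-1)\le(\epsilon/k)^{2/3}\le\epsilon$. The error on this event is at most one.

Outside this event, $A_\ell,A'_\ell,B_\ell,B'_\ell$ are distinct for every $\ell<L$. By bilinearity,

$$\langle u_{A_{\ell+1}},u_{B_{\ell+1}}\rangle-\langle u_{A_\ell},u_{B_\ell}\rangle=\sum_{(C,D)\in\mathcal E_\ell}\langle u_C,u_D\rangle.$$

Also $\langle u_{A_0},u_{B_0}\rangle=\sigma_i\sigma_jK_{ij}$. Summing over $\ell$ gives

$$|\hat K_{ij}-K_{ij}|\le\sum_{\ell<L}\sum_{(C,D)\in\mathcal E_\ell}\big|\langle u_C,(I-\Pi_\ell)u_D\rangle\big|. \tag{6}$$

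Condition on the signs, on $\mathcal P_\ell$, and on the landmarks at level $\ell$. The matching at this level is still uniform. Each of $A'_\ell$ and $B'_\ell$ takes any given value with probability at most $2/k_\ell$. The pair $(A'_\ell,B'_\ell)$ takes any value that makes the four groups distinct with probability $1/((k_\ell-1)(k_\ell-3))\le2/k_\ell^2$.

Now average over the landmarks using Lemma 2.2, with $\bar u^2=k_\ell^{-1}\sum_{C\in\mathcal P_\ell}\|u_C\|^2$. The expected contribution of level $\ell$ to equation (6), on the event that the four groups are distinct, is at most

$$\frac2{\sqrt{p_\ell}}\,\mathbb E\Big[\big(\|u_{A_\ell}\|+\|u_{B_\ell}\|+\bar u\big)\bar u\Big]\le\frac{6\cdot2^\ell}{\sqrt{p_\ell}}\le6\epsilon\,2^{-(L-\ell)/4}.$$

Here we used Cauchy–Schwarz and the identity $\mathbb E_\sigma\|u_C\|^2=2^\ell$ for each $C\in\mathcal P_\ell$. The sum over $\ell$ is $O(\epsilon)$.

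**Part 3.** Each coordinate $(Hx)_i=x_i+\frac12\sum_{j\ne i}K_{ij}x_j$ is computed for an integer vector with entries $O(\sqrt{\log k})$. Expand the absolute values of the entries in binary. This writes the sum as a linear combination of $O(\log\log k)$ signed queries. The algorithm computes at most $2Tk$ such coordinates, which gives the stated cost.

For the error, consider the chain without aborts. Define the unit vectors $h_i=H^{1/2}e_i$, the projections $P_i=I-h_ih_i^\top$, and $w_t=H^{1/2}x_t$. Then $(Hx_t)_i=\langle h_i,w_t\rangle$, and

$$w_t=P_{i_t}w_{t-1}+\nu_th_{i_t}.$$

Given the past and the entire index sequence, the rounding error $\nu_t$ has mean zero and variance one, and $|\nu_t|\le2$.

*Tail bound.* Given the index sequence, $w_t=\sum_{r\le t}\nu_rc_{r,t}$ for deterministic vectors $c_{r,t}$. The matrix $\Sigma_t=\sum_rc_{r,t}c_{r,t}^\top$ satisfies $\Sigma_t=P_{i_t}\Sigma_{t-1}P_{i_t}+h_{i_t}h_{i_t}^\top$. By induction, $\Sigma_t\preceq I$. Azuma's inequality gives, for every unit vector $v$,

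$$\Pr\big[|\langle v,w_t\rangle|\ge\lambda\big]\le2e^{-\lambda^2/8}. \tag{7}$$

We have $x_{t,j}=\langle H^{-1/2}e_j,w_t\rangle$ and $\|H^{-1/2}e_j\|^2\le2$. Since $T\le k$, the probability of an abort is at most $Tk^2\cdot2k^{-9}\le2k^{-6}$.

*Decay of correlations.* Let $\mathcal T(C)=\frac1k\sum_iP_iCP_i$. This map preserves the semidefinite order, and $\mathcal T(I)=I-H/k\preceq(1-\frac1{2k})I$. Thus $\|\mathcal T(C)\|_2\le(1-\frac1{2k})\|C\|_2$ for symmetric $C$. The matrices $D_t=w_tw_t^\top-I$ satisfy

$$\mathbb E[D_t\mid\text{past}]=\frac1k\sum_i\big(P_iw_{t-1}w_{t-1}^\top P_i+h_ih_i^\top\big)-I=\mathcal T(D_{t-1}).$$

Let $Z_a=y_{a,i}\,y_{a,j}-H_{ij}=h_i^\top D_{ak}h_j$. For $a\le b$,

$$\mathbb E[Z_aZ_b]=h_i^\top\,\mathcal T^{(b-a)k}\big(\mathbb E[Z_aD_{ak}]\big)\,h_j.$$

For a unit vector $v$, equation (7) and Cauchy–Schwarz give $|\mathbb E[Z_a(\langle v,w_{ak}\rangle^2-1)]|\lesssim1$. Hence $\|\mathbb E[Z_aD_{ak}]\|_2\lesssim1$, and $|\mathbb E[Z_aZ_b]|\lesssim e^{-(b-a)/2}$. It follows that

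$$\mathbb E\Big(\frac1T\sum_aZ_a\Big)^2\lesssim\frac1T\le\epsilon^2.$$

Since $K_{ij}=2H_{ij}$ and an abort causes error at most one, $\mathbb E|\hat K_{ij}-K_{ij}|\lesssim\epsilon$.

**All subsets at once.** Run $O(\log k)$ independent copies, each with expected entrywise error at most $\epsilon/8$. The copies share their fixed subsets. Take entrywise medians. By Markov's inequality, Hoeffding's inequality, and a union bound over pairs, all medians have error at most $\epsilon/2$ with probability at least $0.99$. Equation (3) completes the proof. ∎

### A.3 Proof of Lemma 3.3

**Part (a).** Take an orthonormal basis $U_1,\dots,U_n$, and let $M=\sum_aU_a^2$. Let $P$ project onto the eigenvectors of $M$ with eigenvalue above $\sqrt n/2$, and let $P^\perp=I-P$. Since $\operatorname{tr}M=n$, the rank of $P$ is at most $2\sqrt n$. Define

$$C_a=PU_aP+P^\perp U_aP^\perp+2P^\perp U_aP.$$

Its symmetric part is $U_a$, and $\|C_a\|_F^2\le2$. For every vector $x$,

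$$C_a^\top x=PU_aPx+(I+P)U_aP^\perp x.$$

Let $v$ range over an orthonormal basis of the range of $P$. Bessel's inequality gives

$$\sum_a\|PU_aPx\|^2=\sum_v\sum_a\langle U_a,v(Px)^\top\rangle^2\le2\sqrt n\,\|Px\|^2.$$

Moreover,

$$\sum_a\|(I+P)U_aP^\perp x\|^2\le4\,x^\top P^\perp MP^\perp x\le2\sqrt n\,\|P^\perp x\|^2.$$

Therefore $\sum_a\|C_a^\top x\|^2\le4\sqrt n\,\|x\|^2$.

**Part (b).** Let $\mathcal H$ be the space in (F3), of dimension $D=k(k-3)/2$. Its orthogonal complement $\mathcal H^\perp$ among symmetric matrices has dimension $2k$.

For each sampled subset $S_a$, project $\mathbf 1_{S_a}\mathbf 1_{S_a}^\top$ onto $\mathcal H$ and normalize it to unit Frobenius norm. Call the result $T_a$, with $T_a=0$ if the projection vanishes. The second-moment operator of $T_a$ on $\mathcal H$ is self-adjoint, commutes with relabeling, and has trace at most one. By (F3), it is $\kappa$ times the identity for some $\kappa\le1/D$.

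We build a subspace $\mathcal G\subseteq\mathcal H$, starting from $\{0\}$. At step $a$, let $R_a$ be the component of $T_a$ orthogonal to the current $\mathcal G$. If $\|R_a\|_F^2\ge1/2$, add $U_a=R_a/\|R_a\|_F$ to $\mathcal G$. Otherwise, set $U_a=0$, and call $T_a$ *rejected* if it is nonzero.

Given the past, the projection of $T_a$ onto $\mathcal G$ has expected squared norm at most $n/D$. A rejection therefore has probability at most $2n/D$. By Markov's inequality, there are at most $400n^2/D$ rejections with probability at least $0.995$.

Next, let $F$ range over an orthonormal basis of the complement of the current $\mathcal G$ in $\mathcal H$. Then

$$\mathbb E[U_a^2\mid\text{past}]\preceq2\,\mathbb E[R_a^2\mid\text{past}]=2\kappa\sum_FF^2\preceq\frac{k+1}D\,I\preceq\frac3k\,I.$$

We used that the squares of any orthonormal basis of all symmetric matrices sum to $\frac{k+1}2I$. Since $0\preceq U_a^2\preceq I$, we have $e^{U_a^2}\preceq I+2U_a^2$. Applying the Golden–Thompson inequality at each step, as in Ahlswede and Winter (2002), gives

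$$\mathbb E\operatorname{tr}\exp\Big(\sum_aU_a^2\Big)\le k\,(1+6/k)^n.$$

So $\|\sum_aU_a^2\|_2\le6n/k+\ln(200k)$ with probability at least $0.995$. Taking $C_a=U_a$ for the nonzero $U_a$ bounds the load of $\mathcal G$ by the same quantity.

Let $\mathcal L$ be spanned by $\mathcal G$, $\mathcal H^\perp$, the rejected matrices, and the matrices of the fixed subsets. It contains all the measurement matrices and has dimension at most $n+5k$. On the two events above, the orthogonal complement of $\mathcal G$ in $\mathcal L$ has dimension at most $5k+400n^2/D$. By part (a), that complement has load $O(\sqrt k+n/k)$. Adding the two loads finishes the proof. ∎

### A.4 Proof of Lemma 3.4

Take $U_a$ and $C_a$ as in Definition 3.2. Let $\mathcal K$ be the compact convex set of positive semidefinite $n\times n$ matrices with trace at most $4n$. For $\Omega\in\mathcal K$, define

$$A_a=\sum_b(\Omega^{1/2})_{ab}U_b,\qquad N=I+\frac1s\sum_aA_a^2,\qquad\Gamma_{ab}=\operatorname{tr}(U_aN^{-1}U_b).$$

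Then $N\succeq I$, and $s\operatorname{tr}(N-I)=\sum_a\|A_a\|_F^2=\operatorname{tr}\Omega$. The matrix $\Gamma$ is the Gram matrix of the linearly independent matrices $N^{-1/2}U_a$. Thus it is positive definite, and $\Omega\mapsto\Gamma^{-1}$ is continuous.

Let $c\in\mathbb R^n$ and $U=\sum_bc_bU_b$. Since $U$ is symmetric,

$$c_a=\langle U,C_a\rangle=\langle N^{-1/2}U,N^{1/2}C_a\rangle.$$

Hence $c_a^2\le(c^\top\Gamma c)\operatorname{tr}(C_a^\top NC_a)$. Choosing $c=\Gamma^{-1}e_a$ gives $(\Gamma^{-1})_{aa}\le\operatorname{tr}(C_a^\top NC_a)$. Summing over $a$,

$$\operatorname{tr}\Gamma^{-1}\le\sum_a\|C_a\|_F^2+\operatorname{tr}\Big((N-I)\sum_aC_aC_a^\top\Big)\le2n+\frac12\operatorname{tr}\Omega\le4n.$$

So the map sends $\mathcal K$ into itself. By Brouwer's theorem, it has a fixed point $\Omega=\Gamma^{-1}$. This $\Omega$ is invertible, so the $A_a$ form a basis. The matrix with entries $\operatorname{tr}(A_aN^{-1}A_b)$ equals $\Omega^{1/2}\Gamma\Omega^{1/2}=I$. ∎

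### A.5 Proof of Lemma 3.5

Take the basis from Lemma 3.4, and write $\mathcal A(M)=(\langle A_a,M\rangle)_{a\le n}$. The values $\mathcal A(M)$ and $\Pi_{\mathcal L}M$ determine each other. We first prove that, for every $y\in\mathbb R^n$,

$$d_{\mathrm{TV}}\big(\mathcal A(W),\ \mathcal A(W)+y\big)\le\sqrt{32s}\,\|y\|. \tag{8}$$

For $x\in\mathbb R^n$, let $B(x)=N^{-1}\sum_ax_aA_a$. Lemma 3.4 gives

$$\operatorname{tr}(A_aB(x))=x_a,\qquad\|B(x)\|_F^2+\frac1s\sum_a\|A_aB(x)\|_F^2=\operatorname{tr}\big(B(x)^\top NB(x)\big)=\|x\|^2. \tag{9}$$

**The coupling.** Put $\eta=1/(4s)$, so that $\rho=1-\eta/4$. Let $\gamma_t,\gamma'_t$ be independent standard Gaussian vectors, and let $z_t=\gamma_t+\gamma'_t$. Then $W$ has the same law as $\frac\eta8\sum_t\rho^tz_tz_t^\top$. Starting from $x_0=8y/\eta$, define

$$\delta_t=\frac\eta4B(x_t)\gamma_t,\qquad\zeta_t=\big(z_t^\top A_aB(x_t)\gamma_t\big)_{a\le n},\qquad x_{t+1}=\frac{x_t-\eta\zeta_t}\rho.$$

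The vector $x_t$ depends only on the Gaussian vectors with index less than $t$.

For a fixed matrix $M$, the variable $z_t^\top M\gamma_t$ has mean $\operatorname{tr}M$. It is a sum of two uncorrelated terms, with variances at most $2\|M\|_F^2$ and $\|M\|_F^2$. By equation (9),

$$\mathbb E[\zeta_t\mid\text{past}]=x_t,\qquad\mathbb E\big[\|\zeta_t-x_t\|^2\mid\text{past}\big]\le3s\|x_t\|^2.$$

Since $s\ge1$, we have $(1-\eta)^2+3s\eta^2\le1-\eta$. Also $\rho^2\ge1-\eta/2$. Therefore

$$\mathbb E\|x_{t+1}\|^2\le\frac{1-\eta}{1-\eta/2}\,\mathbb E\|x_t\|^2\le\Big(1-\frac\eta2\Big)\mathbb E\|x_t\|^2.$$

Thus $\sum_t\mathbb E\|x_t\|^2\le2\|x_0\|^2/\eta$, and $x_t\to0$ almost surely. Define the almost surely convergent series

$$W^\pm=\frac\eta8\sum_{t\ge0}\rho^t(z_t\pm\delta_t)(z_t\pm\delta_t)^\top.$$

Since $4z_t^\top A_a\delta_t=\eta\zeta_{t,a}$, the difference of their measurements telescopes:

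$$\mathcal A(W^+)-\mathcal A(W^-)=\frac\eta8\sum_t\rho^t\eta\zeta_t=\frac\eta8\sum_t\big(\rho^tx_t-\rho^{t+1}x_{t+1}\big)=y. \tag{10}$$

**The cost of the coupling.** Fix either sign and consider the shifted sequence $(\gamma_t,\gamma'_t\pm\delta_t)_{t\ge0}$. Its past determines the original past, by undoing the shifts one at a time. Given this past, $\gamma_t$ is standard Gaussian. Given also $\gamma_t$, the second component has law $\mathcal N(\pm\delta_t,I)$.

Apply the chain rule to finite prefixes and pass to the limit. The Kullback–Leibler divergence of the shifted sequence from the unshifted one is

$$\frac12\sum_t\mathbb E\|\delta_t\|^2\le\frac{\eta^2}{32}\sum_t\mathbb E\|x_t\|^2\le\frac\eta{16}\|x_0\|^2=16s\|y\|^2,$$

where the first inequality uses equation (9). By Pinsker's inequality, $d_{\mathrm{TV}}(W^\pm,W)\le\sqrt{8s}\,\|y\|$. Equation (10) and the triangle inequality now give equation (8).

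**Averaging over pairs.** Apply equation (8) to $y_{ij}=2\tau\mathcal A(E_{ij})$. We have

$$\sum_{i<j}\|y_{ij}\|^2=16\tau^2\sum_a\sum_{i<j}(A_a)_{ij}^2\le8\tau^2\sum_a\|A_a\|_F^2\le32\tau^2n.$$

Since $\binom k2\ge k^2/4$, the average of $\|y_{ij}\|$ is at most $\tau\sqrt{128n}/k$. Multiplying by $\sqrt{32s}$ proves the lemma. ∎

### A.6 Proof of Theorem 3.1

We extend each procedure arbitrarily to answers that come from no valid instance, keeping its limit of $n$ trainings. The answers for any symmetric matrix $G$ are given by $f(S)=(|S|+1)^{-2}\,\mathbf 1_{S\cup\{0\}}^\top G\,\mathbf 1_{S\cup\{0\}}$.

**The hard instance for parts 1 and 2.** Let $\tau=1800\epsilon\le1$. We will choose $s\ge\max\{\epsilon^{-2},\sqrt k\}$ below. Independently draw a uniform pair $\{i,j\}$, a uniform sign $\xi$, and the matrix $W$ in equation (5). Let $R=[k]\setminus\{i,j\}$. Set $G_{00}=1/40$ and $G_{0l}=0$ for $l\in[k]$. Let the source block be

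$$\frac1{20}\Big(I+W+\xi\tau E_{ij}+16\cdot\mathbf 1_R\mathbf 1_R^\top\Big).$$

The matrix $G$ is positive semidefinite because $\tau\le1$.

Put $V=(e_i+e_j)^\top W(e_i+e_j)$, and let $\mathcal E$ be the event

$$\max_lW_{ll}\le3,\qquad\min\{W_{ii},W_{jj}\}\ge0.9,\qquad|V-2|\le\tau.$$

For a unit vector $v$, the variable $v^\top Wv$ is a weighted sum of independent $\chi^2_1$ variables. The weights $\pi_t$ sum to one and are at most $1/(16s)$. So its mean is one, its variance is at most $1/(8s)$, and

$$\mathbb Ee^{4s\,v^\top Wv}=\prod_t(1-8s\pi_t)^{-1/2}\le e^{8s}.$$

By the Markov and Chebyshev inequalities, for small $\epsilon_0$,

$$\Pr[\mathcal E^c]\le ke^{-4s}+\frac{25}s+\frac1{2s\tau^2}\le0.01.$$

On $\mathcal E$, the diagonal of $G$ is at most one, so $G$ is a valid instance. We have $20f(\emptyset)=1/2$. The nonempty subsets fall into three cases.

- If $h=|S\cap R|\ge1$, then $20f(S)\ge16h^2/(h+3)^2\ge1$.
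- If $S=\{i\}$ or $S=\{j\}$, then $20f(S)\ge(0.5+1+0.9)/4=0.6$.
- If $S=\{i,j\}$, then $20f(S)=1/2+(V-2+2\xi\tau)/9$.

The last case gives $\xi\big(f(\{i,j\})-f(\emptyset)\big)\ge\tau/180=10\epsilon$. Thus, on $\mathcal E$, the instance is $\epsilon$-negative when $\xi=1$ and $\epsilon$-positive when $\xi=-1$.

A procedure that detects transfer therefore recovers $\xi$ with probability at least $0.99\cdot\frac23=0.66$. For an $\epsilon$-accurate procedure, Markov's inequality shows that the sign of $g(\{i,j\})-1/40$ equals $\xi$ with probability at least $0.99\cdot0.9$. It remains to show that, with too few trainings, no rule recovers $\xi$ with probability above $0.6$, even if it is told $\{i,j\}$.

**The sign is hidden.** Condition on the procedure's randomness, which fixes its subsets. Let $\mathcal L$ contain their matrices $\mathbf 1_S\mathbf 1_S^\top$. Given $\{i,j\}$, the observations are a function of $\Pi_{\mathcal L}(W+\xi\tau E_{ij})$. If $\mathcal L$ has load at most $s/2$, Lemma 3.5 bounds the probability of recovering $\xi$ by

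$$\frac12+\frac{32\,\tau\sqrt{s\dim\mathcal L}}k. \tag{11}$$

Below, $c\le1$ is a small absolute constant.

*Independent procedures.* Suppose $n\le ck^{3/2}/\epsilon$. Take $s=C_1\sqrt k/\epsilon$, where $C_1\ge1$ is a large absolute constant that does not depend on $c$. By Lemma 3.3(b), with probability at least $0.99$ there is a suitable $\mathcal L$ of load at most $s/2$ and dimension at most $n+5k$. By equation (11), the success probability is at most

$$0.51+O\Big(\sqrt{c+\epsilon/\sqrt k}\Big).$$

This is below $0.6$ for small $c$ and $\epsilon_0$.

*Precomputed procedures.* Suppose $n\le c(k/\epsilon)^{4/3}$, and take $s=8(k/\epsilon)^{2/3}$. By Lemma 3.3(a), the span of the measurement matrices has load at most $s/2$. Equation (11) is then $1/2+O(\sqrt c)$, which is below $0.6$ for small $c$.

Both choices of $s$ are at least $\max\{\epsilon^{-2},\sqrt k\}$, because $k^{-1/2}\le\epsilon\le1$.

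*Bounded subset sizes.* Suppose $n\le k^2/(10\alpha^2)$, and use either choice of $s$. The pair $\{i,j\}$ lies in some trained subset with probability at most $n\binom\alpha2/\binom k2\le0.1$. Otherwise, the observations do not depend on $\xi$. The success probability is thus at most $0.55$. Together with the previous case, this proves part 2.

**Part 3.** Let $b=\lfloor c\epsilon^{-2}\rfloor\le k$ for a small constant $c$. For small $\epsilon_0$, we have $b\ge12$. Form $J=\lfloor k/b\rfloor$ disjoint blocks of $b$ tasks. The number of pairs within blocks is $d=J\binom b2\gtrsim k/\epsilon^2$.

Draw a standard Gaussian vector $\omega\in\mathbb R^d$, and arrange it as a symmetric block-diagonal matrix $\Xi$ with zero diagonal. Call a block *bad* if its spectral norm exceeds $C_2\sqrt b$. By (F2) and Markov's inequality, we can fix an absolute constant $C_2$ so that each block is bad with probability at most $0.001$.

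For a set $\mathcal B$ of blocks, let $\Xi^{\mathcal B}$ be $\Xi$ with those blocks replaced by zero. Put $\sigma=1/(C_2\sqrt b)$. Let $G^{\mathcal B}$ have a zero target row and source block $I+\sigma\Xi^{\mathcal B}$. Run the procedure on $G^{\mathcal B}$, using the same internal randomness for every $\mathcal B$, and set

$$\hat\omega^{\mathcal B}_{ij}=\frac{9g(\{i,j\})-2}{2\sigma}.$$

Let $\mathcal B^*$ be the set of bad blocks. Then $G^{\mathcal B^*}$ is a valid instance, with $9f(\{i,j\})=2+2\sigma\Xi^{\mathcal B^*}_{ij}$. Accuracy and Cauchy–Schwarz give, for small $c$,

$$\mathbb E\big|\hat\omega^{\mathcal B^*}_{ij}-\omega_{ij}\big|\le\frac{9\epsilon}{2\sigma}+\sqrt{0.001}\le0.05.$$

By Markov's inequality,

$$\Pr\big[\|\hat\omega^{\mathcal B^*}-\omega\|_1\le d/5\big]\ge\frac34. \tag{12}$$

Now suppose $n\le d/2$. Fix a deterministic $\mathcal B$ and the internal randomness. The run on $G^{\mathcal B}$ makes at most $n$ adaptive linear measurements of $\omega$. Conditioning on the answers one at a time shows that $\omega$ remains Gaussian. Its conditional covariance is the orthogonal projection $P$ onto the common kernel of the measurements, so $\operatorname{tr}P\ge d/2$.

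The estimate $\hat\omega^{\mathcal B}$ is determined by the answers. The conditional mean of $\|\hat\omega^{\mathcal B}-\omega\|_1$ is therefore at least

$$\sqrt{2/\pi}\,\sum_{e=1}^d\sqrt{P_{ee}}\ \ge\ \sqrt{2/\pi}\,\operatorname{tr}P\ \ge\ 0.39\,d.$$

This error is a $\sqrt d$-Lipschitz function of $\omega$. Gaussian concentration gives

$$\Pr\big[\|\hat\omega^{\mathcal B}-\omega\|_1\le d/5\big]\le e^{-0.19^2d/2}\le e^{-d/60}.$$

Since $d\ge60J$, a union bound over the $2^J$ choices of $\mathcal B$ bounds the probability in equation (12) by $(2/e)^J<3/4$. This is a contradiction. Hence $n>d/2\gtrsim k/\epsilon^2$. ∎
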